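\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\dl}{\mathcal{T}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Total time against the longest run in $(\epsilon,\delta)$-approximation
of a mean, and a limit on parallel speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber showed that $(2+o(1))c^2\epsilon^{-2}\ln(1/\delta)$ samples with relative
standard deviation at most $c$ suffice for an $(\epsilon,\delta)$-approximation
of their mean, and that the scale factor $2$ is optimal. In applications, each
sample comes from a run of a procedure whose duration is random and may depend on
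its output. Suppose that the expected duration is at most a known $\tau$, that
the samples may take either sign, and that time bounds must hold on every
execution. We show that if no run may last longer than $r\tau c^2\epsilon^{-2}$,
then the least total time is $(S+o(1))\tau c^2\epsilon^{-2}\ln(1/\delta)$ as
$\epsilon,\delta\to0$, where $S=2$ for $r\geq2$ and
\[
r=S-\frac{S(S-2)}{2}\ln\frac{S}{S-2}\qquad\text{for }1<r<2.
\]
For $r<1$ the task is impossible. The lower bound covers all adaptive algorithms,
and it implies that the scale factor $2$ is lost on $p\ln(1/\delta)$ processors
for every fixed $p>1$. Conversely, if runs can be moved between processors, then
the scale factor $2$ is kept on up to $\ln(1/\delta)/250$ of them. The exact
constant in this parallel threshold is left open.
\end{abstract}

\section{Introduction}

Consider a randomized procedure that works for a time $T$ and then returns a real
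number $X$. Call the joint law of $(X,T)$ a \emph{sampler}. Given constants $c$
and $\tau$, the sampler is \emph{admissible} if
\begin{equation}\label{EQN:admissible}
\mu=\mean[X]>0,\qquad \var(X)\leq c^2\mu^2,\qquad 0<\mean[T]\leq\tau .
\end{equation}
The dependence between $X$ and $T$ is arbitrary. We know $c$ and $\tau$, and want
an estimate $\hat\mu$ with
\begin{equation}\label{EQN:goal}
\prob(|\hat\mu-\mu|>\epsilon\mu)\leq\delta .
\end{equation}

Huber~\cite{huber2017} achieved~\eqref{EQN:goal} with
$(2+o(1))c^2\epsilon^{-2}\ln(1/\delta)$ samples. He called the leading constant
the \emph{scale factor}, and showed that $2$ is the smallest possible. His scheme
takes its samples in two batches. So if every sample takes time exactly $\tau$,
the scheme has a worst-case time bound and divides evenly among a very large
number of processors.

When $T$ is random, the scheme has to wait for its slowest sample. Slow runs
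cannot simply be discarded, since they may carry a significant part of the mean.
This paper determines how far the wait can be cut, and what a shorter wait costs
in the scale factor.

\begin{definition}
A \emph{run} is an independent copy of $(X,T)$. It reveals $X$ once time $T$ has
been spent on it, and until then reveals only that it is unfinished. An algorithm
on $P$ processors makes a sequence of moves. In each move it uses its observations
and its own randomness to choose a duration and at most $P$ new or unfinished
runs. It works on these runs simultaneously until one finishes or the duration
elapses. Thus runs may be abandoned, suspended, or resumed on another processor.
Arithmetic is free.

The algorithm is a \emph{scheme} if, for every admissible sampler, it almost
surely stops after finitely many moves and satisfies~\eqref{EQN:goal}. It has
\emph{run limit} $R$, \emph{work} $B$, and \emph{deadline} $\dl$ if on every
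execution it spends at most $R$ on each run, spends at most $B$ on all runs
together, and stops by time $\dl$.
\end{definition}

A scheme with deadline $\dl$ has run limit $\dl$ and work $P\dl$. Say that it has
scale factor $S$ if
\[
P\dl=(S+o(1))\,\tau c^2\epsilon^{-2}\ln(1/\delta)
\]
as $\epsilon,\delta\to0$ with $c$ fixed.

The number of samples needed is by now well understood. The constant $2$ goes back
to the $M$-estimator of Catoni~\cite{catoni2012}. Huber~\cite{huber2019} reduced
the lower order terms of~\cite{huber2017} for nonnegative $X$. Lee and
Valiant~\cite{leev2021} reached the same constant without knowing the variance,
and van Parys and Zwart~\cite{vanparysz2026} found the exact error exponent for a
fixed additive margin. In all of this work every sample has the same cost.

Random costs have been studied in simulation. Glynn and Whitt~\cite{glynnw1992}
showed that variance times expected cost governs the central limit theorem under a
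time budget. Glynn and Heidelberger~\cite{glynnh1991} analyzed the bias that a
deadline creates on parallel processors. Wang, Blanchet, and
Glynn~\cite{wangbg2024} bounded the expected parallel time needed for a given mean
squared error in terms of the tail of $T$. These results do not give optimal
constants for~\eqref{EQN:goal} uniformly over the class~\eqref{EQN:admissible}.

Timeouts for Las Vegas algorithms were studied by Luby, Sinclair, and
Zuckerman~\cite{lubysz1993}. The use of random restarts to turn a bound on
$\mean[T]$ into an exponential tail is due to Alt, Guibas, Mehlhorn, Karp, and
Wigderson~\cite{altgmkw1996}, and we borrow that idea. In their setting any
finished run gives the right answer, so bias does not arise. Cayci, Eryilmaz, and
Srikant~\cite{caycies2020} treated restarts with bounded rewards that depend on
the duration, with the aim of maximizing the reward rate.

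The answer to our question is given by the function
\begin{equation}\label{EQN:D}
D(S)=\int_0^1\frac{Su}{S/2-1+u}\,du=S-\frac{S(S-2)}{2}\ln\frac{S}{S-2},
\qquad S\geq2 .
\end{equation}
The integral shows that $D$ is continuous and strictly decreasing, with $D(2)=2$
and $D(\infty)=1$.
\begin{center}
\begin{tabular}{c|cccccc}
$S$ & 2 & 2.5 & 3 & 4 & 10 & $\infty$\\ \hline
$D(S)$ & 2 & 1.494 & 1.352 & 1.227 & 1.074 & 1
\end{tabular}
\end{center}

Throughout, $\epsilon,\delta\in(0,1)$,
\[
L=\ln(4/\delta),\qquad K=\frac{c^2}{\epsilon^2(1-\epsilon)},\qquad
k=\left\lceil\frac{16(1+c^2)}{\epsilon}\right\rceil,
\]
and $m$ is the least odd integer that is at least $3L$. Terms containing $k$ are
of lower order as $\epsilon\to0$.

\begin{theorem}\label{THM:upper}
For every $S\geq2$ and $P\geq1$ there is a scheme on $P$ processors with run limit
$\max\{\tau KD(S),16k\tau\}$ and deadline
\[
\tau K\left(\frac{SL}{P}+D(S)\right)+16k\tau\left\lceil\frac mP\right\rceil .
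\]
\end{theorem}

The main result is that no algorithm has a better trade-off between work and run
limit.

\begin{theorem}\label{THM:lower}
Let $S>2$ and $\delta<1/2$. Put $K_0=c^2(1-\epsilon)^2/\epsilon^2$ and
$L_0=\ln(1/(2\delta))$, and assume $K_0\geq S/(S-2)$. If a scheme on any number of
processors has run limit $R<\tau K_0D(S)$ and work $B$, then
\[
B\geq S\tau K_0\bigl(L_0-\sqrt{2L_0}\bigr).
\]
\end{theorem}

\begin{corollary}\label{COR:curve}
Fix $r>0$, and consider schemes on one processor with run limit
$r\tau c^2\epsilon^{-2}$. The optimal scale factor is $2$ for $r\geq2$, is
$D^{-1}(r)$ for $1<r<2$, and is infinite for $r=1$. For $r<1$ and small
$\epsilon$ and $\delta$, no such scheme has a finite deadline.
\end{corollary}

On $P$ processors, Theorem~\ref{THM:upper} gives scale factor $2$ only when
$P=o(\ln(1/\delta))$, because processors may stand idle near the deadline. A
second algorithm avoids this loss.

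\begin{theorem}\label{THM:parallel}
If $\epsilon\leq1/9$ and $1\leq P\leq L/250$, there is a scheme on $P$ processors
with deadline
\[
\frac{2\tau K(L+501)}{P}+16k\tau\left\lceil\frac mP\right\rceil .
\]
\end{theorem}

\begin{corollary}\label{COR:parallel}
Fix $p\geq0$ and let $P=(p+o(1))\ln(1/\delta)$. If $p<1/250$, the optimal scale
factor is $2$. If $p>1$, it lies between $S_p$ and $2S_p$, where $S_p>2$ is the
unique solution of $S=pD(S)$.
\end{corollary}

So the largest number of processors on which Huber's constant survives has order
$\ln(1/\delta)$, however small $\epsilon$ is. We do not locate the transition
within $1/250\leq p\leq1$. The example behind Theorem~\ref{THM:lower} uses samples
of both signs, as the setting of~\cite{huber2017} allows. For nonnegative samples
we obtain the same orders of magnitude, but not the exact curve.

Section~\ref{SEC:algorithm} gives the two algorithms. Section~\ref{SEC:lower}
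constructs the hard samplers and proves the lower bound and the corollaries.
Section~\ref{SEC:applications} discusses unbiased estimators and approximate
counting.

\section{The Algorithm}\label{SEC:algorithm}

For $w\in(0,1]$ let
\[
\Psi_w(z)=\frac12\ln\frac{w^2+(1+z)^2}{w^2+(1-z)^2},
\]
and let $\Psi_0=0$. The function $\Psi_1$ is the average of Catoni's two envelopes
$\ln(1+z+z^2/2)$ and $-\ln(1-z+z^2/2)$. A smaller $w$ gives more weight to the
sample. Slow runs will be given a small $w$, to make up for the similar runs that
were abandoned.

Fix $S\geq2$, and set
\begin{equation}\label{EQN:h}
a=\frac S2-1,\qquad h(v)=\int_0^v\frac{Su}{a+u}\,du\quad(0\leq v\leq1).
\end{equation}
Then $h$ increases from $0$ to $D(S)$. Let $w(t)=1-h^{-1}(t)$ for $t\leq D(S)$,
and $w(t)=0$ for larger $t$.

The algorithm keeps the two-step form of~\cite{huber2017}, in which a rough
estimate is corrected by a sample average.
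\begin{enumerate}
\item Divide $m$ blocks evenly among the processors. A block makes $k$ runs in
sequence and returns their average, except that it stops and returns $0$ if it is
unfinished at time $16k\tau$. Let $\epsilon_1^2=\epsilon c^2/(1+c^2)$, and let
$\hat\mu_1$ be the median of the returned values divided by $1-\epsilon_1^2$. If
this is not positive, set $\hat\mu_1=1$. Put $\alpha=\epsilon/(c^2\hat\mu_1)$.

\item Measure time in units of $\tau K$. Each processor makes fresh runs in
sequence, and starts no more once it has used time at least $SL/P$. Run $i$ gets
the timeout
\[
C_i=\min\{h(U_i),\,SE_i\},
\]
where $U_i$ is uniform on $[0,1]$ and $E_i$ is exponential with mean $1$, all
independent. Write $t_i=T_i/(\tau K)$ and $Z_i=\alpha(X_i-\hat\mu_1)$. The run
scores $Y_i=\Psi_{w(t_i)}(Z_i)$ if $t_i\leq C_i$, and $Y_i=0$ otherwise. If $N$
runs were started in all, output
\begin{equation}\label{EQN:output}
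\hat\mu=\hat\mu_1+\frac{Y_1+\cdots+Y_N}{\alpha N}.
\end{equation}
\end{enumerate}
Since $C_i\leq D(S)$, the run limit and the deadline are those of
Theorem~\ref{THM:upper}. Since $\prob(T>0)>0$, the number of runs is almost surely
finite.

\subsection{The first step}

This is the median-of-means method~\cite{jerrumvv1986} with a time limit on each
block. The choices of $\epsilon_1$ and $\alpha$, and the computation
of~\eqref{EQN:moments} below, are from~\cite{huber2017}. For a given $\hat\mu_1$,
write
\[
Z=\alpha(X-\hat\mu_1),\qquad b=\mean[Z],\qquad \gamma=\alpha\epsilon\mu,\qquad
\kappa=\frac1{2K}.
\]

\begin{lemma}\label{LEM:pilot}
With probability at least $1-\delta/2$, the value of $\hat\mu_1$ is such that
\begin{equation}\label{EQN:moments}
\mean[Z^2]/2+\kappa\leq\gamma ,
\end{equation}
and such that $\mean[Z^2]\leq4\kappa$ if $\epsilon\leq1/9$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, the average of $k$ copies of $X$ is farther than
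$\epsilon_1\mu$ from $\mu$ with probability at most $1/16$. By Markov's
inequality, their total time exceeds $16k\tau$ with probability at most $1/16$. So
a block misses $[(1-\epsilon_1)\mu,(1+\epsilon_1)\mu]$ with probability at most
$1/8$. The median misses it with probability at most
$(4\cdot\frac18\cdot\frac78)^{m/2}\leq\delta/2$.

If the median is in the interval, then $\xi=\mu/\hat\mu_1-1$ has
$|\xi|\leq\epsilon_1$. Also $\gamma=(\epsilon^2/c^2)(1+\xi)$ and
$\mean[Z^2]\leq(\epsilon^2/c^2)[(1+\xi)^2+\xi^2/c^2]$. Hence
\[
\gamma-\frac{\mean[Z^2]}2\geq\frac{\epsilon^2}{2c^2}\left[1-\xi^2(1+c^{-2})\right]
\geq\frac{\epsilon^2(1-\epsilon)}{2c^2}=\kappa .
\]
Finally $\xi\leq\sqrt\epsilon$, so $\gamma\leq2\kappa/(1-\sqrt\epsilon)$. For
$\epsilon\leq1/9$ this is at most $3\kappa$, and~\eqref{EQN:moments} gives
$\mean[Z^2]\leq4\kappa$.
\end{proof}

For the rest of the section, condition on such a $\hat\mu_1$. Fix one of the signs
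$\pm$ and put $d=\gamma\pm b$. By~\eqref{EQN:output},
\begin{equation}\label{EQN:failure}
\pm(\hat\mu-\mu)>\epsilon\mu\quad\Longleftrightarrow\quad
\sum_{i=1}^N(\pm Y_i-d)>0 .
\end{equation}
It is enough to show that this event has probability at most $e^{-L}=\delta/4$.

\subsection{The second step}

\begin{lemma}\label{LEM:psi}
For $w\in[0,1]$ and real $z$,
\[
w\bigl(e^{\pm\Psi_w(z)}-1\bigr)\leq\pm z+\frac{z^2}2+\frac{(1-w)^2}2 .
\]
If $w\geq3/4$, then also $e^{\pm\Psi_w(z)}\leq3$ and
$|e^{\pm\Psi_w(z)}-1|\leq8|z|/3$.
\end{lemma}

\begin{proof}
For $w=0$ the right side is $(1\pm z)^2/2\geq0$. For $w>0$ let
$Q_\pm=\sqrt{w^2+(1\pm z)^2}$. Expanding gives
\begin{equation}\label{EQN:product}
Q_+^2Q_-^2=(w^2+z^2-1)^2+4w^2 .
\end{equation}
So $e^{\pm\Psi_w(z)}=Q_\pm^2/(Q_+Q_-)\leq Q_\pm^2/(2w)$, which rearranges to the
first claim.

Now let $w\geq3/4$. Then
$\tanh|\Psi_w(z)|=2|z|/(1+w^2+z^2)\leq(1+w^2)^{-1/2}\leq4/5$, so
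$|\Psi_w(z)|\leq\ln3$. The last claim follows from $|Q_+-Q_-|\leq2|z|$ and
$Q_\mp\geq w$.
\end{proof}

The next lemma says that time spent on a run contributes to the Chernoff exponent
at rate $1/S$, whether or not the run finishes.

\begin{lemma}\label{LEM:onerun}
$\mean\bigl[\exp\bigl(\pm Y_i+\min\{t_i,C_i\}/S\bigr)\bigr]\leq e^{d}$.
\end{lemma}

\begin{proof}
Drop the index and condition on $(t,Z)$. The timeout has no atoms, and
$\prob(C\geq s)=w(s)e^{-s/S}$. So the conditional expectation equals
\[
1+\frac1S\int_0^tw(s)\,ds+w(t)\bigl(e^{\pm\Psi_{w(t)}(Z)}-1\bigr).
\]
Let $v=1-w(t)$, so that $h(v)=\min\{t,D(S)\}$. Substituting $s=h(u)$ and using
$S=2(1+a)$,
\[
\frac1S\int_0^tw(s)\,ds+\frac{v^2}2
=\int_0^v\left(\frac{u(1-u)}{a+u}+u\right)du=\frac{h(v)}2\leq\frac t2 .
\]
By Lemma~\ref{LEM:psi}, the conditional expectation is therefore at most
$1\pm Z+Z^2/2+t/2$. Since $\mean[t]/2\leq\kappa$, inequality~\eqref{EQN:moments}
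bounds the mean of this by $1\pm b+\gamma\leq e^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:upper}]
On each processor, the running product of the factors
$\exp(\pm Y_i-d+\min\{t_i,C_i\}/S)$ is a nonnegative supermartingale that starts
at $1$. Its value when the processor stops has mean at most $1$. The processors
are independent, so the product over all $N$ runs has mean at most $1$ as well.
The total time used is at least $SL$, so this product exceeds $e^L$ on the
event~\eqref{EQN:failure}. Markov's inequality completes the proof.
\end{proof}

\subsection{A second step with no idle time}

To prove Theorem~\ref{THM:parallel}, we cut the work into pieces whose lengths are
known in advance. Such pieces can be packed perfectly. The difficulty is that the
chance of a run being cut off now depends on when it starts within its piece, and
so on the unknown sampler.

In this subsection time is measured in units of $2\tau K$, and $t$, $w$ and $v$
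are redefined. Let $H=250$ and $t=\min\{T/(2\tau K),H\}$, so $\mean[t]\leq\kappa$.
Let $V(s)=(\max\{H-s,0\})^2$, and let $E$ be exponential with mean $1$. For
$u\in[0,H]$ put
\[
w(u)=\frac{\mean[V(E+u)]}{\mean[V(E)]}=\frac{\omega(H-u)}{\omega(H)},
\qquad v(u)=1-w(u),
\]
where $\omega(x)=x^2-2x+2-2e^{-x}$. Let $\pi$ be the law on $[0,H]$ with tail
$e^{-s}V(s)/H^2$. Its density is $e^{-s}(V(s)-V'(s))/H^2$, and its mean $\bar\ell$
is at most $1$. Replace Step 2 by the following.

\begin{enumerate}
\item[$2'$.] Let $n=\lceil(L+H)/\bar\ell\,\rceil$. Split $[0,H]$ into $n$
intervals of equal probability under $\pi$. Independently for each $j$, draw
$\ell_j$ from $\pi$ conditioned on the $j$th interval. Piece $j$ makes fresh runs
in sequence for time exactly $\ell_j$, and abandons the run then in progress. A
finished run with $w(t_i)\geq3/4$ scores $Y_i=\Psi_{w(t_i)}(Z_i)$, and every other
run scores $0$. Output~\eqref{EQN:output}, with $N$ the number of runs started.
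\end{enumerate}
Truncating $t$ at $H$ changes nothing here, since the pieces are shorter than $H$.

Let $g=\exp(\pm\Psi_{w(t)}(Z))$ if $w(t)\geq3/4$, and $g=1$ otherwise. Define
\begin{gather*}
q=\frac1\kappa\left(e^d-1-\mean\left[w(t)(g-1)+\int_0^tw\right]\right),\\
A=e^d-\mean[g],\qquad M=\frac{\mean[t^2]}\kappa,\qquad
I=\frac{\mean[t|g-1|]}\kappa .
\end{gather*}
The quantity $q$ is a margin of safety. It will pay for the error made by treating
the start time of a run as exponential.

\begin{lemma}\label{LEM:margin}
For $u\in[0,H]$ we have $u/H\leq v(u)\leq2u/(H-1)$. Moreover
\[
q\geq M/600,\qquad A\geq0.9\kappa,\qquad I\leq2,\qquad I^2\leq29M,
\]
and $|\mean[gt]-A|\leq\kappa(q+1.01I+0.01M)$.
\end{lemma}

\begin{proof}
Since $V$ is convex and nonincreasing, $v$ is concave and nondecreasing. Also
$v(0)=0$, $v(H)=1$, and $v'(0)=\omega'(H)/\omega(H)\leq2/(H-1)$, where the last
inequality is equivalent to $(H+1)e^{-H}\leq1$. This gives the bounds on $v$.
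Integrating $(v^2)'=2vv'$ gives $v(u)^2\leq\frac4{H-1}\int_0^uv$.

Next, $w(t)(g-1)\leq\pm Z+Z^2/2+8v(t)^2$. For $w(t)\geq3/4$ this follows from
Lemma~\ref{LEM:psi}. Otherwise the left side is $0$ and $8v(t)^2\geq1/2$.
By~\eqref{EQN:moments}, $e^d-1\geq d\geq\kappa+\mean[\pm Z+Z^2/2]$. Therefore
\begin{equation}\label{EQN:q}
\kappa q\geq\kappa-\mean[t]+\mean\left[\int_0^tv-8v(t)^2\right].
\end{equation}
The expression in brackets is at least $(1-32/249)\,t^2/500\geq t^2/600$, so
$q\geq M/600$.

The definitions give
\begin{equation}\label{EQN:A}
A=\kappa q+\mean\left[t-\int_0^tv-v(t)(g-1)\right].
\end{equation}
Insert~\eqref{EQN:q} and use $v\leq1$ and $|g-1|\leq2$. The result is
$A\geq\kappa-10\,\mean[v(t)]\geq(1-20/249)\kappa\geq0.9\kappa$.
Equation~\eqref{EQN:A} also gives
\[
\mean[gt]-A=-\kappa q+\mean\left[(t+v(t))(g-1)+\int_0^tv\right],
\]
and the last claim follows from $v(u)\leq0.01u$. Finally $|g-1|\leq2$ gives
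$I\leq2$. The Cauchy--Schwarz inequality, with $|g-1|\leq8|Z|/3$ and
$\mean[Z^2]\leq4\kappa$, gives $I^2\leq(256/9)M\leq29M$.
\end{proof}

\begin{lemma}\label{LEM:piece}
Let $F(\ell)$ be the mean of $\exp\sum_i(\pm Y_i-d)$, where the sum is over the
runs started in one piece of length $\ell$. Then
$\int e^{\ell}F(\ell)\,\pi(d\ell)\leq1$.
\end{lemma}

\begin{proof}
We must show that $G=\int_0^H(V-V')F-V(0)$ is at most $0$. Let $(g_i,t_i)$ be
independent copies of $(g,t)$, and let $s_i=t_1+\cdots+t_i$. Define the weighted
measure of start times $\nu$ by
\[
\int f\,d\nu=\sum_{i\geq1}\mean\bigl[e^{-di}g_1\cdots g_{i-1}f(s_{i-1})\bigr].
\]
Its total mass is a geometric series with sum $1/A$. Let $\zeta$ have law $A\nu$
and be independent of $(g,t)$. Separating the term $i=1$ shows that, for bounded
measurable $f$,
\begin{equation}\label{EQN:renewal}
e^d\,\mean[f(\zeta)]=Af(0)+\mean[gf(\zeta+t)] .
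\end{equation}
When $f(0)=0$, this reads
\begin{equation}\label{EQN:stein}
A\,\mean[f(\zeta)]=\mean\bigl[g\,(f(\zeta+t)-f(\zeta))\bigr].
\end{equation}
Take $f(s)=\min\{s,x\}$ and let $x\to\infty$. This gives
$\mean[\zeta]\leq\mean[gt]/A\leq3/0.9<4$. By Jensen's inequality,
$\mean[V(\zeta)]\geq246^2$.

Run $i$ is the abandoned one exactly when $s_{i-1}\leq\ell<s_i$. Hence
\[
A\int_0^H(V-V')F
=\mean\left[\int_0^tV(\zeta+u)\,du-V(\zeta+t)+V(\zeta)\right].
\]
Subtract $AV(0)$, using~\eqref{EQN:renewal} with $f=V$. Writing
$\Delta(u)=\mean[V(\zeta+u)-w(u)V(\zeta)]$, we obtain
\begin{align}
AG&=\mean\left[\int_0^tV(\zeta+u)\,du+(g-1)V(\zeta+t)\right]
     -(e^d-1)\mean[V(\zeta)]\notag\\
  &=-\kappa q\,\mean[V(\zeta)]
     +\mean\left[\int_0^t\Delta(u)\,du+(g-1)\Delta(t)\right].\label{EQN:G}
\end{align}

If $\zeta$ had the law of $E$, then $\Delta$ would vanish. We compare the two laws
by Stein's method, as is done for geometric sums in~\cite{pekozr2011}. Let $\rho$
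be the supremum of $|\mean[\phi(\zeta)]|$ over bounded $1$-Lipschitz functions
$\phi$ on $[0,\infty)$ with $\mean[\phi(E)]=0$. For such a $\phi$, put
$f(s)=\mean[\phi(s+E)]$. Then $f(0)=0$, $f-f'=\phi$, $|f'|\leq1$, and $f'$ is
$2$-Lipschitz. By~\eqref{EQN:stein},
\[
A\,\mean[\phi(\zeta)]
=\mean\bigl[g\,(f(\zeta+t)-f(\zeta))\bigr]-A\,\mean[f'(\zeta)] .
\]
The right side has absolute value at most $\mean[gt]+A$. By Taylor's theorem, its
absolute value is also at most $|\mean[gt]-A|+\mean[gt^2]$. So
Lemma~\ref{LEM:margin} and $g\leq3$ give
\[
\rho\leq5\qquad\text{and}\qquad\rho\leq(q+1.01I+3.01M)/0.9 .
\]
Multiplying the second bound by $I$, and using $I\leq2$ and $I^2\leq29M$, gives
$\rho I\leq3q+40M$.

Now consider $s\mapsto V(s+u)-w(u)V(s)$. It is bounded, and its mean at $s=E$ is
zero. Its derivative is $2(\min\{u,x\}-v(u)x)$, where $x=\max\{H-s,0\}$. This lies
between $2(u-Hv(u))\geq-2.1u$ and $2u$. Therefore $|\Delta(u)|\leq2.1\rho u$, and
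the last expectation in~\eqref{EQN:G} is at most
\[
2.1\kappa\rho\,(M/2+I)\leq2.1\kappa(3q+42.5M)\leq\kappa(7q+90M)\leq54007\,\kappa q .
\]
Since $q\geq0$ and $246^2=60516$, equation~\eqref{EQN:G} gives $G\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:parallel}]
Each $\ell_j$ differs from its mean by at most the length of its interval. So
$|\sum_j\ell_j-n\bar\ell\,|\leq H$, and $L\leq\sum_j\ell_j\leq L+501$.

The numbers $\mean[e^{\ell_j}F(\ell_j)]$ have average at most $1$ by
Lemma~\ref{LEM:piece}, so their product is at most $1$. By independence, this
product is the mean of $\exp(\sum_j\ell_j+\sum_{i\leq N}(\pm Y_i-d))$. Markov's
inequality bounds the probability of~\eqref{EQN:failure} by $e^{-L}$.

It remains to schedule the pieces. McNaughton~\cite{mcnaughton1959} showed that
jobs of known lengths $\ell_j$, which may be suspended and moved, can be completed
on $P$ processors in time $\max\{\max_j\ell_j,\sum_j\ell_j/P\}$. Since
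$\ell_j\leq H\leq L/P$, this is at most $(L+501)/P$ units.
\end{proof}

\section{Lower bound on the running time}\label{SEC:lower}

We construct two admissible samplers that every scheme must tell apart. They are
arranged so that a unit of time is equally useful on a run of any age, and so
scheduling cannot help. In this section time is measured in units of $\tau K_0$.

The first lemma turns this property into a bound. It uses the classical change of
measure to the geometric mean of two laws~\cite{shannongb1967}, applied here to
hazard rates.

\begin{lemma}\label{LEM:twopoint}
Let $r,S>0$ and $\delta<1/2$. Let $t\geq0$ be a random variable, and let
$\beta:[0,\infty)\to[0,1]$ be measurable, with $\beta(0)=0$ and
\[
\mean[t]=\mean[\beta(t)^2]=1/K_0 .
\]
Suppose that on $(0,r]$ we have $\beta<1$, and that $t$ has a hazard rate $\eta$
there with
\begin{equation}\label{EQN:equalizer}
\eta(s)\left(1-\sqrt{1-\beta(s)^2}\right)=\frac1S .
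\end{equation}
Then a scheme with run limit $\tau K_0r$ and work $B$ has
$B\geq S\tau K_0(L_0-\sqrt{2L_0})$.
\end{lemma}

\begin{proof}
Define samplers $\prob_+$ and $\prob_-$ as follows. Draw $t$, and then draw a sign
$\sigma\in\{-1,1\}$ with conditional mean $\pm\beta(t)$. Set
\[
T=\tau K_0t,\qquad X=1+\epsilon'K_0\,\sigma\beta(t).
\]
Then $\mean[T]=\tau$, $\mean[X]=1\pm\epsilon'$, and $\var(X)=\epsilon'^2(K_0-1)$.
At $\epsilon'=\epsilon$ this variance is strictly less than $c^2(1-\epsilon')^2$.
So we can fix $\epsilon'\in(\epsilon,1)$ for which both samplers are admissible.
Since $(1+\epsilon)(1-\epsilon')<(1-\epsilon)(1+\epsilon')$, no output is accurate
for both.

On $(0,r]$ write $\beta=\tanh\theta$. Let $\prob_0$ be a third sampler with the
same atom at $t=0$, hazard rate $\eta_0=\eta/\cosh\theta$ on $(0,r]$, and fair
signs. Its behavior after age $r$ is never observed. By~\eqref{EQN:equalizer},
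\begin{equation}\label{EQN:rates}
\eta-\eta_0=\frac1S,\qquad
\eta_0\theta^2=\frac1S\cdot\frac{\theta^2}{\cosh\theta-1}\leq\frac2S .
\end{equation}

Consider the likelihood ratio of $\prob_\pm$ to $\prob_0$ for the first $n$ moves.
The choices of the algorithm contribute nothing to it, and neither do runs with
$t=0$. A run that is unfinished at age $s$ contributes $e^{-s/S}$. A run that
finished at age $s>0$ with sign $\sigma$ contributes
\[
e^{-s/S}\cosh\theta(s)\,(1\pm\sigma\beta(s))=e^{-s/S\pm\sigma\theta(s)} .
\]
So the ratio is $\exp(-W_n/S\pm\Lambda_n)$. Here $W_n$ is the total time spent on
runs, and $\Lambda_n$ is the sum of $\sigma\theta(t)$ over finished runs with
$t>0$. Both are held fixed once the algorithm stops.

Under $\prob_0$ the signs are fair, so the increment of $\Lambda_n$ in any move is
conditionally symmetric. If a move advances runs of ages $s_1,\ldots,s_j$, the
conditional second moment of the increment is
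\[
\int_0^\infty\prob_0(\text{the move lasts longer than }u\mid\text{past})
\sum_{i=1}^j\eta_0(s_i+u)\,\theta(s_i+u)^2\,du .
\]
By~\eqref{EQN:rates}, this is at most $2/S$ times the conditional mean of the
increment of $W_n$. Put $y=B/(S\tau K_0)$, so that $W_n/S\leq y$. Then $\Lambda_n$
is a martingale with $\mean_0[\Lambda_n^2]\leq2y$, and Jensen's inequality gives
\[
\mean_0\bigl[e^{-W_n/S-|\Lambda_n|}\bigr]\geq e^{-y-\sqrt{2y}} .
\]

The integrand on the left is the smaller of the two likelihood ratios. After $n$
moves, the algorithm has given an output that is inaccurate for $\prob_+$, or has
given one that is inaccurate for $\prob_-$, or has not stopped. So the left side
is at most $2\delta+\prob_+(\text{not stopped after $n$ moves})$. Letting
$n\to\infty$ gives $y+\sqrt{2y}\geq L_0$. Hence either $y\geq L_0$, or
$y\geq L_0-\sqrt{2y}\geq L_0-\sqrt{2L_0}$.
\end{proof}

By~\eqref{EQN:product}, Lemma~\ref{LEM:psi} is an equality when $z^2=1-w^2$. The
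hard example puts its samples at exactly these points.

\begin{lemma}\label{LEM:example}
If $S>2$ and $K_0\geq S/(S-2)$, there are $t$ and $\beta$ that satisfy the
hypotheses of Lemma~\ref{LEM:twopoint} for every $r\in(0,D(S))$.
\end{lemma}

\begin{proof}
Take $a>0$ and $h$ from~\eqref{EQN:h}. Define $\beta(h(v))=\sqrt{1-(1-v)^2}$ for
$v\in[0,1]$, and $\beta=1$ beyond $D(S)$. Let $U$ take values in $(0,1]$, with
\[
\prob(U>v)=\frac a{a+v}\qquad(0\leq v<1).
\]
Integration by parts gives
\[
\mean[h(U)]=\int_0^1\frac{2a(1+a)v}{(a+v)^2}\,dv,\qquad
\mean[\beta(h(U))^2]=\int_0^1\frac{2a(1-v)}{a+v}\,dv .
\]
The first integral minus the second is
\[
2a\int_0^1\left(1-\frac{a(1+a)}{(a+v)^2}\right)dv=0 .
\]
Call their common value $J$. The second integral shows that
$J\geq a/(1+a)=(S-2)/S$, so $K_0J\geq1$. Let $t=h(U)$ with probability $1/(K_0J)$,
and $t=0$ otherwise. Then $\mean[t]=\mean[\beta(t)^2]=1/K_0$.

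At an age $s=h(v)$ with $0<v<1$, the hazard rate of $t$ is
$1/[(a+v)h'(v)]=1/(Sv)$. Also $\beta(s)<1$ and $1-\sqrt{1-\beta(s)^2}=v$.
So~\eqref{EQN:equalizer} holds.
\end{proof}

Theorem~\ref{THM:lower} follows from Lemmas~\ref{LEM:twopoint}
and~\ref{LEM:example}.

The corollaries also use the known fact that the scale factor is at least
$2$~\cite{catoni2012,huber2017}. To see it in this model, let $T=\tau$ always, and
let $X$ be normal with mean $1\pm\epsilon'$ and standard deviation
$c(1-\epsilon')$, where $\epsilon<\epsilon'<1$. A scheme sees at most $B/\tau$
samples. By the Neyman--Pearson lemma, $\delta$ is at least the standard normal
tail at $\epsilon'\sqrt{B/\tau}/(c(1-\epsilon'))$. Letting
$\epsilon'\downarrow\epsilon$ gives
$B\geq(2-o(1))\tau c^2\epsilon^{-2}\ln(1/\delta)$.

\begin{proof}[Proof of Corollary~\ref{COR:curve}]
Both $K$ and $K_0$ are $(1+o(1))c^2\epsilon^{-2}$, and $k=o(K)$. So
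Theorem~\ref{THM:upper} attains every scale factor $S\geq2$ with $D(S)<r$.
Theorem~\ref{THM:lower} shows that the scale factor is at least $S$ whenever $S>2$
and $D(S)>r$. As $D$ is continuous and strictly decreasing, these facts and the
normal bound prove the claims for $r\geq1$.

If $r<1$, then for small $\epsilon$ and $\delta$ the run limit is below
$\tau K_0$, and $K_0\geq2$ and $L_0>2$. Theorem~\ref{THM:lower} then applies to
every $S\geq4$, so $B$ cannot be finite.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{COR:parallel}]
Step 1 adds at most $16k\tau(m+P)$ to $P\dl$, which is of lower order. For
$p<1/250$, apply Theorem~\ref{THM:parallel} and the normal bound.

Let $p>1$. The ratio $S/D(S)$ increases continuously from $1$ to $\infty$, so
$S_p$ exists, is unique, and exceeds $2$. If $\dl\geq\tau K_0D(S_p)$, the scale
factor is at least $pD(S_p)=S_p$. Otherwise Theorem~\ref{THM:lower} applies with
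$R=\dl$ and $B=P\dl$, and gives the same bound. Theorem~\ref{THM:upper} with
$S=S_p$ attains $S_p+pD(S_p)=2S_p$.
\end{proof}

\section{Applications}\label{SEC:applications}

The algorithms need only the bounds in~\eqref{EQN:admissible}, and they turn the
expected running time of the scheme of~\cite{huber2017} into a deadline with the
same leading term. The lower bounds concern methods that use nothing else. A
particular sampler may allow more, for instance if $T$ is known to have a light
tail.

\subsection{Unbiased estimators on many processors}

Randomized multilevel estimators~\cite{rheeg2015} and estimators built from
coupled Markov chains~\cite{jacoboa2020} remove bias at the price of a random
running time. Their outputs can have either sign, and depend on that time. A main
reason for using them is that independent copies can be run in parallel.

For a fixed sampler with finite variance and finite expected time, unlimited
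processors reach mean squared error $\epsilon^2$ in expected time
$o(\epsilon^{-2})$~\cite[Theorem~2]{wangbg2024}. A deadline that is valid for all
admissible samplers behaves differently. For fixed $\delta\leq1/15$ and unlimited
processors, the least possible deadline is
\[
(1+o(1))\,\tau c^2\epsilon^{-2}\qquad\text{as }\epsilon\to0 .
\]
For the upper bound, take $S$ large and then $P$ large in
Theorem~\ref{THM:upper}. For the lower bound, note that $L_0>2$ and let
$S\to\infty$ in Theorem~\ref{THM:lower}.

\subsection{Approximate counting from perfect samples}

In the counting problems of~\cite{jerrumvv1986,huber2017}, one run computes a
product estimator from random combinatorial objects. For linear extensions of a
poset, these objects can be drawn by the perfect sampler of~\cite{huber2006}. The
running time of a perfect sampler can depend on its output, so stopping long runs
can introduce bias~\cite{fill1998}. Theorems~\ref{THM:upper}
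and~\ref{THM:parallel} hold whatever this dependence is.

Here $X\geq0$, and the example of Section~\ref{SEC:lower} does not apply. A simpler
one gives the same order of magnitude.

\begin{lemma}
Let $\epsilon<\min\{1,c\}/2$ and $\delta<1/2$. An algorithm that
satisfies~\eqref{EQN:goal} for all admissible samplers with $X\geq0$ has run limit
at least $\tau c^2/(4\epsilon^2)$.
\end{lemma}

\begin{proof}
Put $\lambda=4\epsilon^2/c^2$. Let $T=\tau/\lambda$ with probability $\lambda$, and
$T=0$ otherwise. In the first sampler $X=1$ always. In the second, $X=1$ when
$T=0$, and $X=1+2\epsilon/[\lambda(1-2\epsilon)]$ otherwise. The second has mean
$\mu=1/(1-2\epsilon)$ and variance at most $4\epsilon^2\mu^2/\lambda=c^2\mu^2$, so
both are admissible. Since $1+\epsilon<(1-\epsilon)\mu$, no output is accurate for
both. With a run limit below $\tau/\lambda$, the output has the same law under
both, which forces $\delta\geq1/2$.
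\end{proof}

So for nonnegative samples the scale factor on $p\ln(1/\delta)$ processors is at
least $p/4$. The value $2$ is attained for $p<1/250$, and cannot be attained for
$p>8$.

\end{document}
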